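# The Ranks at Which Extreme Order Statistics Obey an Almost Sure Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n^{(k)}$ be the $k$th largest of $n$ i.i.d. observations, and let $a_n>0$, $b_n\in\mathbb R$ be constants not depending on $k$. Call the rank $k$ convergent if the weighted averages of $\mathbb I\{M_n^{(k)}\le a_nx+b_n\}$ tend almost surely to a nondegenerate distribution function. No domain of attraction is assumed. For logarithmic weights, and for all nonsummable weights satisfying Hörmann's growth condition, we prove that $S$ is the set of convergent ranks for some parent distribution and some constants if and only if $S=\mathbb N$ or
$$\sum_{r\ge1}\frac1{r^2}\exp\Big(2\sum_{k\in S,\,k\le r}\frac1k\Big)<\infty .$$
Thus convergence at the even ranks forces convergence at all ranks, while convergence at the multiples of three does not. We also show that the joint almost sure limit theorem holds as soon as two ranks have the classical limits belonging to one extreme value distribution. One such rank is not enough.

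**AMS Classification.** Primary 60F15; Secondary 60G70, 42A65.

**Keywords**: Almost sure limit theorem; Fuchs's theorem; Müntz's theorem; Order statistics.

## 1 Introduction

Almost sure (a.s.) versions of weak limit theorems go back to the work of Brosamler (1988) and Schatte (1988) on partial sums. For extremes, let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$, and let $M_n^{(k)}$ be the $k$th largest of $X_1,\dots,X_n$. Write $u_n(x)=a_nx+b_n$ with $a_n>0$. The usual hypothesis is
$$P\big(M_n^{(1)}\le u_n(x)\big)\to G(x),\qquad x\in\mathbb R, \tag{1.1}$$
where $G$ is an extreme value distribution. Under (1.1), Fahrner and Stadtmüller (1998) and Cheng et al. (1998) proved
$$\frac1{\log N}\sum_{n=1}^N\frac1n\,\mathbb I\{M_n^{(1)}\le u_n(x)\}\to G(x)\quad a.s.$$
Stadtmüller (2002) treated the $k$th largest observation.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put $\Lambda=-\log G$. For continuous $F$ satisfying (1.1), Peng et al. (2009) obtained the joint theorem
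$$\frac1{D_N}\sum_{n=k}^Nd_n\,\mathbb I\{M_n^{(j)}\le u_n(x_j),\ j\le k\}\to P\big(\Gamma_j>\Lambda(x_j),\ j\le k\big)\quad a.s. \tag{1.2}$$
Here $x_1>\dots>x_k$, $D_N=\sum_{n\le N}d_n$, and the weights belong to the class studied by Hörmann (2006, 2007). Li and Tan (2023) added the partial sum to the vector. In these results every rank converges, because (1.1) is assumed.

For weak convergence nothing is lost by assuming (1.1). Smirnov (1952) showed that if $(M_n^{(k)}-b_n)/a_n$ has a nondegenerate weak limit for one $k$, then it has one for every $k$. An a.s. limit theorem, however, can hold when the weak one fails. See Berkes et al. (1991) for sums and Berkes et al. (2002) for sums and maxima. This raises a question which, to our knowledge, has not been considered: *if the a.s. limit theorem holds at some ranks, at which other ranks must it hold?*

We answer it for all positive weights such that
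$$D_n\to\infty,\qquad \limsup_{n\to\infty}\,nd_n(\log D_n)^\rho/D_n<\infty\quad\text{for some }\rho>0. \tag{1.3}$$
This covers $d_n=1/n$ and all the weights of Peng et al. (2009). Condition (1.3) is assumed throughout, and $F$ need not be continuous.

Call the rank $k$ *convergent* if there is a nondegenerate distribution function $H_k$ such that
$$\frac1{D_N}\sum_{n=k}^Nd_n\,\mathbb I\{M_n^{(k)}\le u_n(x)\}\to H_k(x)\quad a.s.$$
at each continuity point of $H_k$. Let $\mathcal R$ be the set of convergent ranks. Call $S\subset\mathbb N=\{1,2,\dots\}$ *thin* if
$$\sum_{r\ge1}\frac1{r^2}\exp\Big(2\sum_{k\in S,\,k\le r}\frac1k\Big)<\infty. \tag{1.4}$$
The following examples locate the boundary.

(a) Every set of upper density less than $1/2$ is thin.

(b) Neither the even nor the odd numbers form a thin set, since the terms of (1.4) are of order $1/r$.

(c) The odd composite numbers form a thin set, since the terms are of order $1/(r\log^2r)$.

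Condition (1.4) comes from approximation theory. We use the following two theorems for $S\subset\mathbb N$.

* **Fuchs (1946).** The functions $t^ke^{-t}$, $k\in S$, span a dense subspace of $L^2(0,\infty)$ if and only if $S$ is not thin. See also Theorem B of Horváth (2010), where the series is written as an integral.
* **Müntz (1914).** For $0<C<\infty$, the functions $t^k$, $k\in S$, span a dense subspace of $L^2(0,C)$ if and only if $\sum_{k\in S}1/k=\infty$.

Neither condition changes if $S$ is replaced by $(S-1)\cap\mathbb N$. Müntz's theorem has long been used for a different problem, that of recovering $F$ from moments of order statistics; see Huang (1989).

## 2 Main Results

This section contains the statements, and Section 3 contains their proofs. The first theorem determines all possible sets of convergent ranks.

**Theorem 1.** *Let the weights satisfy (1.3).*

*(i) For every $F$ and all constants $a_n>0$, $b_n$, either $\mathcal R=\mathbb N$ or $\mathcal R$ is thin.*

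*(ii) Let $S$ be thin and $\varepsilon>0$. There are a distribution $F$ on $(0,\infty)$, with a smooth hazard rate taking values in $[1-\varepsilon,1+\varepsilon]$, and an increasing sequence $b_n$ with $|b_n-\log n|\le\varepsilon$, such that $\mathcal R=S$ for $a_n=1$.*

**Corollary 1.** *Under (1.3), if all even ranks or all odd ranks are convergent, then every rank is convergent. On the other hand, $\mathcal R$ can be any finite set, the set of multiples of three, or the set of odd composite numbers.*

The threshold drops if we keep the following weak consequence of (1.1):
$$\text{for each }x,\quad P\big(M_n^{(1)}\le u_n(x)\big)\ \text{ tends to }0\text{ or has a positive lower limit.} \tag{2.1}$$

**Theorem 2.** *Let the weights satisfy (1.3).*

*(i) If (2.1) holds, then either $\mathcal R=\mathbb N$ or $\sum_{k\in\mathcal R}1/k<\infty$.*

*(ii) If $\sum_{k\in S}1/k<\infty$, the example in Theorem 1(ii) can be chosen to satisfy (2.1).*

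So under (2.1) the prime ranks suffice. Smirnov's dichotomy returns for the normalizing constants of classical extreme value theory.

**Theorem 3.** *Let the weights satisfy (1.3), with $nd_n$ slowly varying. Suppose that $F_0^n(a_nx+b_n)$ converges to an extreme value distribution for some distribution function $F_0$. Then, for every $F$, either $\mathcal R=\emptyset$ or $\mathcal R=\mathbb N$.*

In particular, for logarithmic weights, $a_n=1$ and $b_n=\log n+o(1)$, one rank decides all the others. By Theorem 1, every thin set becomes possible once $b_n$ may differ from $\log n$ by $\varepsilon$.

We next give a converse to (1.2). Berkes (1995) studied the corresponding converse for sums.

**Theorem 4.** *Let the weights satisfy (1.3), and let $G$ be an extreme value distribution. Call the rank $k$ classical if it is convergent with $H_k(x)=P(\Gamma_k>\Lambda(x))$. The following are equivalent.*

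*(a) Two distinct ranks are classical.*

*(b) Relation (1.1) holds along a set $E\subset\mathbb N$ with $D_N^{-1}\sum_{n\le N,\,n\in E}d_n\to1$.*

*(c) Relation (1.2) holds for all $k$ and all $x_1>\dots>x_k$.*

Both the number of ranks and the form of the limits matter in (a).

**Theorem 5.** *Let the weights satisfy (1.3).*

*(i) For each $k$ there is an example with $\mathcal R=\mathbb N$ in which $k$ is the only classical rank for $G(x)=\exp(-e^{-x})$.*

*(ii) There is an example with $\mathcal R=\mathbb N$ in which, for all $k<l$, the weighted averages of $\mathbb I\{M_n^{(k)}\le u_n(x_1),\,M_n^{(l)}\le u_n(x_2)\}$ diverge a.s. for every $(x_1,x_2)$ in a nonempty open set.*

## 3 Proofs

Put $M_n^{(k)}=-\infty$ for $n<k$. Write $\bar F=1-F$ and
$$\mathcal A_N(y_n)=\frac1{D_N}\sum_{n\le N}d_ny_n,\qquad \tau_n(x)=n\bar F(u_n(x)),\qquad \phi_k(t)=P(\Gamma_k>t),\qquad Z_k=-\log\Gamma_k .$$
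Each $\phi_k$ is a decreasing homeomorphism of $[0,\infty]$ onto $[0,1]$. Let $\mu_{N,x}$ be the probability measure on the compact space $[0,\infty]$ that puts mass $d_n/D_N$ at $\tau_n(x)$ for each $n\le N$.

Lemmas 1–3 reduce the positive results to the convergence of $\mu_{N,x}$. The examples need more work, since the numbers $\tau_n(x)$, for all $n$ and $x$, must come from a single $F$. They are built in Lemmas 4–6.

Let $L(t)=\log(e^\rho+D_{\lfloor e^t\rfloor})$. A sequence $0=t_0<t_1<\cdots\to\infty$ is *admissible* if $t_{m+1}-t_m=O(L(t_m)^{\rho/2})$. Its *blocks* are $B_m=\{n:t_m\le\log n<t_{m+1}\}$. We begin with a strong law for such blocks.

**Lemma 1.** *For an admissible sequence,*
$$\max_m\sum_{n\in B_m,\,n\le N}d_n=O\big(D_N(\log D_N)^{-\rho/2}\big). \tag{3.1}$$
*Let $Y_n$ be random variables with values in $[0,1]$. Suppose that, for some $\ell$, the vectors $(Y_n)_{n\in B_m}$ are independent as $m$ runs through any one residue class modulo $\ell$. Then $\mathcal A_N(Y_n-\mathbb EY_n)\to0$ a.s.*

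**Proof.** The function $D\mapsto D/\log^{\rho/2}(e^\rho+D)$ is increasing. So for $n\in B_m$ with $n\le N$, (1.3) gives
$$nd_n\le CD_nL(\log n)^{-\rho}\le CD_NL(\log N)^{-\rho/2}L(t_m)^{-\rho/2}.$$
Since $\sum_{n\in B_m}1/n\le1+t_{m+1}-t_m$, we get (3.1).

Hoeffding's inequality, applied in each residue class, now gives for $\gamma>0$ and large $N$
$$P\big(|\mathcal A_N(Y_n-\mathbb EY_n)|>\gamma\big)\le2\ell\exp\big(-c_\gamma(\log D_N)^{\rho/2}\big).$$
This is summable along $N_i=\min\{N:D_N\ge e^{\sqrt i}\}$. As $d_n=o(D_n)$, we have $D_{N_{i+1}}/D_{N_i}\to1$. The summands are bounded, so convergence along $N_i$ implies convergence. □

The next lemma is a form of the transfer principle of Berkes and Dehling (1993) and Berkes and Csáki (2001). We include a proof because we assume neither (1.1) nor monotonicity of the weights.

**Lemma 2.** *For all ranks $k_1,\dots,k_r$ and reals $x_1,\dots,x_r$,*
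$$\mathcal A_N\big(\mathbb I\{M_n^{(k_i)}\le u_n(x_i),\ i\le r\}\big)-\mathcal A_N\big(P(\Gamma_{k_i}>\tau_n(x_i),\ i\le r)\big)\to0\quad a.s.$$

**Proof.** We may take $X_i=F^{\leftarrow}(U_i)$ with i.i.d. uniform $U_i$. Let $k=\max k_i$ and $0<\gamma<1$. Let $\eta_n$ be the indicator in the statement, and let $\eta_n'$ be the same indicator formed from the $X_i$ with $\gamma n<i\le n$. Let $\zeta_n$ indicate that one of the $k$ largest of $U_1,\dots,U_n$ has index at most $\gamma n$. For large $n$,
$$|\eta_n-\eta_n'|\le\zeta_n,\qquad \mathbb E\zeta_n\le k\gamma .$$

The relative ranks $\#\{j\le i:U_j\ge U_i\}$, $i\ge1$, are independent (Rényi, 1962). Those with $\gamma n<i\le n$ determine the positions of these $U_i$ among $U_1,\dots,U_n$, and hence determine $\zeta_n$. So Lemma 1, with $t_m=m$ and $\ell\ge1+\log(1/\gamma)$, applies to both $\eta_n'$ and $\zeta_n$. It yields $\limsup_N|\mathcal A_N(\eta_n-\mathbb E\eta_n)|\le2k\gamma$ a.s., and we let $\gamma\to0$.

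Finally, $\mathbb E\eta_n=P(nU_{k_i:n}>\tau_n(x_i),\ i\le r)$, where $U_{j:n}$ is the $j$th smallest of $U_1,\dots,U_n$. The vector $(nU_{j:n})_{j\le k}$ converges weakly to $(\Gamma_j)_{j\le k}$. The limit has continuous marginals, so the joint survival functions converge uniformly. □

Thus $k\in\mathcal R$ exactly when the nondecreasing functions $x\mapsto\int\phi_k\,d\mu_{N,x}$ converge to a nondegenerate distribution function at its continuity points. The following lemma passes from one rank to all ranks.

**Lemma 3.** *If $\mathcal R\ne\emptyset$ and $\mu_{N,x}$ converges weakly for all but countably many $x$, then $\mathcal R=\mathbb N$.*

**Proof.** Let $\mu_x$ be the limit, and let $H_l$ be the right-continuous version of $x\mapsto\int\phi_l\,d\mu_x$. By monotonicity, $\int\phi_l\,d\mu_{N,x}\to H_l(x)$ at the continuity points of $H_l$.

The integral $\int\phi_l\,d\mu_x$ equals $0$ exactly when $\mu_x$ is the unit mass at $\infty$. It tends to $0$ as $x\to-\infty$ exactly when $\mu_x$ tends to that mass. The same holds for the value $1$, the unit mass at $0$ and $x\to\infty$. These conditions do not involve $l$. Hence, if one $H_l$ is a nondegenerate distribution function, all of them are. □

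The construction of the examples starts from a function that is invisible to precisely the ranks in $S$.

**Lemma 4.** *If $S$ is thin, there is a real Schwartz function $g$ on $\mathbb R$ with $\{k:\mathbb Eg(Z_k)=0\}=S$. If $\sum_{k\in S}1/k<\infty$, then $g$ can be chosen to vanish on $(-\infty,0]$.*

**Proof.** Let $\mathcal H$ be the real Hilbert space with norm $\|h\|^2=\int_0^\infty h(t)^2e^{2t}dt$. For the second assertion, use instead its subspace of functions vanishing on $(1,\infty)$. The Mellin transform $\Phi_h(z)=\int_0^\infty t^zh(t)\,dt$ is analytic for $\operatorname{Re}z>0$, and it vanishes identically only if $h=0$. By the theorem of Fuchs, or of Müntz in the second case, the closed subspace
$$\mathcal H_S=\{h\in\mathcal H:\Phi_h(k)=0\text{ for all }k\in S\}$$
is nonzero.

We remove unwanted zeros by the division argument familiar from the theory of exponential systems. Fix $l\in\mathbb N\setminus S$. Choose a nonzero $h\in\mathcal H_S$ for which the order of vanishing of $\Phi_h$ at $l$ is least. If this order is positive, put
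$$h_1(t)=\int_1^\infty u^lh(ut)\,du=-\int_0^1u^lh(ut)\,du .$$
Apply Minkowski's inequality to the first expression for $t>1$ and to the second for $t\le1$. This gives
$$\|h_1\|\le\|h\|\Big(\int_1^\infty u^{l-1/2}e^{1-u}du+e\int_0^1u^{l-1/2}du\Big)<\infty .$$
Also, $h_1$ vanishes on $(1,\infty)$ if $h$ does. Fubini's theorem gives $\Phi_{h_1}(z)=\Phi_h(z)/(z-l)$ for $\operatorname{Re}z>l$, and hence for $\operatorname{Re}z>0$. This contradicts the choice of $h$.

So $\{h\in\mathcal H_S:\Phi_h(l)=0\}$ is a proper closed subspace of $\mathcal H_S$ for each $l\notin S$. By Baire's theorem there is an $h$ for which the zeros of $\Phi_h$ in $\mathbb N$ are exactly the elements of $S$.

To smooth $h$, take a nonzero $w\ge0$ in $C_c^\infty(2,3)$ and put $h_2(t)=\int h(ut)w(u)\,du$. Applying $t\,d/dt$ to $h_2$ replaces $w$ by $-(uw)'$. The Cauchy–Schwarz inequality therefore gives
$$|(t\,d/dt)^jh_2(t)|\le C_jt^{-1/2}e^{-2t},\qquad j\ge0 .$$
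Consequently $g(-\log t)=te^th_2(t)$ defines a Schwartz function, which vanishes on $(-\infty,0]$ in the second case. Finally,
$$(k-1)!\,\mathbb Eg(Z_k)=\int_0^\infty t^kh_2(t)\,dt=\Phi_h(k)\int u^{-k-1}w(u)\,du,$$
and the last integral is positive. □

We next describe the local shapes that the centered quantile function will take. Fix $0<\delta\le1/12$ and put $\alpha_j=\delta2^{-j}$ for $j\ge0$. For $\lambda\in\mathbb R$, define $j(\lambda)$ by $2^{j(\lambda)}\le1+|\lambda|<2^{j(\lambda)+1}$, and let $\alpha(\lambda)=\alpha_{j(\lambda)}$. Then
$$\frac\delta{1+|\lambda|}\le\alpha(\lambda)\le\delta,\qquad|\lambda|\alpha(\lambda)\le2\delta. \tag{3.2}$$
For $\omega=(c,\lambda,\theta,\theta')$ in $\Omega=\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)^2$, put
$$Q_\omega(y)=y+c+\alpha(\lambda)\{\sin(\lambda y+\theta)-\sin\theta'\}.$$
This is an increasing homeomorphism of $\mathbb R$. The first sine will come from $F$ and the second from $b_n$. Call a probability measure on $\Omega$ *invariant* if it is preserved by all the maps
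$$T_t\omega=(c,\lambda,\theta+\lambda t,\theta'+\lambda t).$$

The key step shows that the phase difference $\theta-\theta'$ can produce any prescribed dependence on $y$, simultaneously for all levels $x$.

**Lemma 5.** *For every nonzero real Schwartz function $g$ there are invariant measures $P_+,P_-$ and a continuous function $f\not\equiv0$ such that*
$$P_+(Q_\omega(y)\le x)-P_-(Q_\omega(y)\le x)=g(y)f(x),\qquad x,y\in\mathbb R. \tag{3.3}$$
*If $g$ vanishes on $(-\infty,0]$, then $c\le4\delta$ a.s. under both measures.*

**Proof.** Let $J_1(z)=(2\pi)^{-1}\int_0^{2\pi}e^{iz\sin\theta-i\theta}d\theta$ be the Bessel function. Then $\kappa(z)=2J_1(z)/z$ is the characteristic function of the semicircle law on $[-1,1]$, and $|\kappa(z)|\le\min(1,2/|z|)$ for real $z$. Put
$$\beta(z)=\prod_{p\ge0}\kappa(\alpha_pz)^2,\qquad\beta_j(z)=\prod_{p\ge0,\ p\ne j}\kappa(\alpha_pz)^2 .$$
These are characteristic functions of laws on $[-4\delta,4\delta]$. They decay faster than every power of $|z|$, uniformly in $j$. So the laws have smooth densities $q$ and $q_j$, and each derivative of $q_j$ is bounded uniformly in $j$.

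With $j=j(\lambda)$, define
$$\psi(c,\lambda)=\frac2{\pi\alpha_j^2}\int g(u)\,q_j(c+u)\,e^{-i\lambda u}\,du .$$
Four integrations by parts and (3.2) give $|\psi(c,\lambda)|\le C(1+|\lambda|)^{-2}(1+|c|)^{-2}$. Hence $\psi\in L^1(\mathbb R^2)$. With $\hat g(v)=\int g(u)e^{-ivu}du$, we have
$$\int\psi(c,\lambda)e^{izc}\,dc=\frac2{\pi\alpha_j^2}\,\beta_j(z)\,\hat g(\lambda+z).$$

Let $d\omega=dc\,d\lambda\,d\theta\,d\theta'/(4\pi^2)$, and consider the finite complex measure $\nu=\psi(c,\lambda)e^{-i(\theta-\theta')}d\omega$. In $\int e^{izQ_\omega(y)}d\nu$, averaging over $\theta$ gives the factor $J_1(\alpha_jz)e^{i\lambda y}$. Averaging over $\theta'$ gives the factor $J_1(\alpha_jz)$. Since $J_1(\alpha_jz)^2\beta_j(z)=\alpha_j^2z^2\beta(z)/4$, we obtain
$$\int e^{izQ_\omega(y)}\,d\nu=\frac{z^2\beta(z)}{2\pi}\int e^{i(\lambda+z)y}\,\hat g(\lambda+z)\,d\lambda=z^2\beta(z)g(y).$$
The right side is the Fourier transform of $-g(y)q''(x)\,dx$. Therefore
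$$\nu\{\omega:Q_\omega(y)\le x\}=-g(y)q'(x).$$
In particular $\|\psi\|_1>0$. Since $\nu(\Omega)=0$, the measures
$$P_\pm=\big(|\psi|\,d\omega\pm\operatorname{Re}\nu\big)/\|\psi\|_1$$
are probability measures. Their densities involve the angles only through $\theta-\theta'$, so they are invariant. They satisfy (3.3) with $f=-2q'/\|\psi\|_1$. If $g$ vanishes on $(-\infty,0]$, then $\psi(c,\lambda)=0$ for $c>4\delta$. □

The last lemma builds one parent distribution that alternates between two invariant measures.

**Lemma 6.** *Let $P_+,P_-$ be invariant, and let $a_n=1$. There are*

* *a distribution $F$ on $(0,\infty)$ with a smooth hazard rate in $[1-4\delta,1+4\delta]$,*
* *an increasing sequence $b_n$ with $|b_n-\log n|\le\delta$, and*
* *numbers $p_N\in[0,1]$ with $\liminf p_N=0$ and $\limsup p_N=1$,*

*such that for all ranks $k_1,\dots,k_r$ and all $\mathbf x\in\mathbb R^r$,*
$$\mathcal A_N\big(\mathbb I\{M_n^{(k_i)}\le u_n(x_i),\ i\le r\}\big)=p_NK_+(\mathbf x)+(1-p_N)K_-(\mathbf x)+o(1)\quad a.s. \tag{3.4}$$
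*Here $K_\pm$ is the continuous distribution function of $(Q_\omega(Z_{k_i}))_{i\le r}$, where $\omega$ has law $P_\pm$ and is independent of the $Z_k$. If $c\le4\delta$ a.s. under both measures, then (2.1) holds.*

**Proof.** *Step 1: blocks.* Choose nondecreasing positive integers $s_m\to\infty$ with $10/\sqrt{s_1}\le\delta$, growing so slowly that $s_{m+1}^2=O(L(m)^{\rho/2})$. Put $v_0=0$, $v_1=1$ and $v_{m+1}=v_m+s_m^2$ for $m\ge1$.

For $m\ge1$, split $[v_m,v_{m+1})$ into $s_m$ intervals of length $s_m$. Let $I_m$ be one of them with the least weight $\sum_{\log n\in I_m}d_n$. Let $t_m$ be its midpoint, and put $t_0=0$. For $m\ge1$ we have $t_m\ge v_m\ge m$ and $s_m\le t_{m+1}-t_m\le2s_{m+1}^2$. So both $(v_m)$ and $(t_m)$ are admissible. Let $B_m$ be the blocks of $(t_m)$.

Call $n$ *bad* if $\log n<t_1$ or $\log n\in\bigcup_mI_m$, and *good* otherwise. The interval $I_m$ carries at most the fraction $1/s_m$ of the weight of $[v_m,v_{m+1})$. By (3.1), the interval $[v_m,v_{m+1})$ containing $\log N$ contributes $o(D_N)$ to a sum over $n\le N$. Hence
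$$\mathcal A_N(\mathbb I\{n\text{ is bad}\})\to0. \tag{3.5}$$

Give each block a sign $\sigma_m$, and let $p_N$ be the weighted proportion of the $n\le N$ lying in blocks of sign $+$. Since $D_N\to\infty$, sufficiently long alternating runs of signs give $\liminf p_N=0$ and $\limsup p_N=1$.

*Step 2: a random choice of $F$ and $b_n$.* For $m\ge1$ take $\chi_m\in C_c^\infty(t_m,t_{m+1})$ with $0\le\chi_m\le1$, $|\chi_m'|\le5/s_m$, and $\chi_m=1$ on $[t_m+s_m/4,\,t_{m+1}-s_m/4]$. Let $\omega_m=(c_m,\lambda_m,\theta_m,\theta_m')$, $m\ge0$, be independent with laws $P_{\sigma_m}$. Put $\bar c_m=c_m\mathbb I\{|c_m|\le\sqrt{s_m}\}$ and
$$V(t)=t+\sum_{m\ge1}\chi_m(t)\{\bar c_m+\alpha(\lambda_m)\sin(\lambda_mt+\theta_m)\},$$
$$b(t)=t+\sum_{m\ge1}\chi_m(t)\,\alpha(\lambda_m)\sin(\lambda_mt+\theta_m').$$
The supports of the $\chi_m$ are disjoint. By (3.2) and the choice of $s_1$, we have $|V'-1|\le3\delta$, $|b'-1|\le3\delta$ and $|b(t)-t|\le\delta$. Define
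$$\bar F(u)=\exp(-V^{-1}(u))\quad(u\ge0),\qquad b_n=b(\log n).$$
The hazard rate is $1/V'(V^{-1}(u))$, so $F$ and $b_n$ have the stated regularity. If all $c_m\le4\delta$, then $V(t)\le t+5\delta$. In that case $\tau_n(x)\le e^{6\delta-x}$, which gives (2.1).

*Step 3: the averages.* Let $n\in B_m$ be good, put $t=\log n$, and suppose $|c_m|\le\sqrt{s_m}$. Then $\chi_m=1$ within distance $s_m/4$ of $t$, so
$$V(t+y)-b_n=Q_{T_t\omega_m}(y),\qquad|y|\le s_m/4 .$$
For fixed $x$, the solution $y$ of $Q_{T_t\omega_m}(y)=x$ satisfies $|y|\le|x|+\sqrt{s_m}+2\delta$. This is at most $s_m/4$ for large $m$. Hence $\tau_n(x)=e^{-y}$, and
$$\{\Gamma_k>\tau_n(x)\}=\{Q_{T_t\omega_m}(Z_k)<x\}.$$

For every $n\in B_m$, define
$$Y_n=P\big(Q_{T_{\log n}\omega_m}(Z_{k_i})\le x_i,\ i\le r\ \big|\ \omega_m\big),\qquad Y_n'=\mathbb I\{|c_m|>\sqrt{s_m}\}.$$
We have shown that, with $(\omega_m)$ held fixed,
$$\big|P(\Gamma_{k_i}>\tau_n(x_i),\ i\le r)-Y_n\big|\le Y_n'$$
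for all large good $n$. Invariance gives $\mathbb EY_n=K_{\sigma_m}(\mathbf x)$, and $\mathbb EY_n'\to0$. By Lemma 1 and (3.5), for almost every sequence $(\omega_m)$,
$$\mathcal A_N\big(P(\Gamma_{k_i}>\tau_n(x_i),\ i\le r)\big)=p_NK_+(\mathbf x)+(1-p_N)K_-(\mathbf x)+o(1).$$
Fix one sequence for which this holds for all choices of ranks and all rational $\mathbf x$. Monotonicity and the continuity of $K_\pm$ extend it to all $\mathbf x$. Now $F$ and $b_n$ are deterministic, and Lemma 2 gives (3.4). □

**Proof of Theorems 1(i) and 2(i).** Let $x$ be a continuity point of every $H_k$, $k\in\mathcal R$. Let $\mu,\mu'$ be two limit points of $(\mu_{N,x})_N$, and put $\Delta(t)=\mu[0,t)-\mu'[0,t)$. Since $\int\phi_k\,d\mu=\mathbb E\,\mu[0,\Gamma_k)$, Lemma 2 gives
$$\int_0^\infty\Delta(t)\,t^{k-1}e^{-t}\,dt=0,\qquad k\in\mathcal R. \tag{3.6}$$
Thus $\Delta(2t)e^{-t}\in L^2(0,\infty)$ is orthogonal to $t^{k-1}e^{-t}$ for all $k\in\mathcal R$. If $\mathcal R$ is not thin, Fuchs's theorem gives $\Delta=0$ a.e., so $\mu=\mu'$. Hence $\mu_{N,x}$ converges, and Lemma 3 gives $\mathcal R=\mathbb N$.

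Now assume (2.1) and $\sum_{k\in\mathcal R}1/k=\infty$. Since $P(M_n^{(1)}\le u_n(x))=(1-\tau_n(x)/n)^n$, the sequence $\tau_n(x)$ either tends to $\infty$ or is bounded. In the first case $\mu_{N,x}$ converges. In the second case $\Delta$ has bounded support, and (3.6) with Müntz's theorem gives $\mu=\mu'$. Lemma 3 applies again. □

**Proof of Theorems 1(ii) and 2(ii).** Let $\delta=\min(\varepsilon/4,1/12)$. Take $g$ from Lemma 4; it is nonzero because $S\ne\mathbb N$. Take $P_\pm$ from Lemma 5, and $F$, $b_n$ from Lemma 6. For a single rank $k$, (3.3) gives
$$K_+(x)-K_-(x)=f(x)\,\mathbb Eg(Z_k).$$
If $k\in S$, the averages (3.4) converge to the continuous distribution function $K_+=K_-$. If $k\notin S$, they diverge at every point of the nonempty open set $\{f\ne0\}$. So $\mathcal R=S$. When $\sum_{k\in S}1/k<\infty$, the last assertions of Lemmas 4–6 give (2.1). □

**Proof of Theorem 3.** Let $k\in\mathcal R$, and let $G=e^{-\Lambda}$ be the limit of $F_0^n(u_n(\cdot))$. Then $n\bar F_0(u_n(x))\to\Lambda(x)$. Extend all sequences to real indices $r>0$ by rounding $r$ up. For fixed $s>0$ we have $sd_{sr}\sim d_r$ and $D_{N/s}\sim D_N$. So every bounded measurable $\varphi$ satisfies
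$$\int_0^Nd_r\,\varphi(r/s)\,dr=\int_0^Nd_r\,\varphi(r)\,dr+o(D_N). \tag{3.7}$$

Choose $x_0$ with $\Lambda(x_0)=1$, and let $0<\Lambda(x)<\infty$. If $s>\Lambda(x)$, then $\bar F_0(u_r(x))<\bar F_0(u_{r/s}(x_0))$ for large $r$. Hence $u_r(x)>u_{r/s}(x_0)$, and
$$\tau_r(x)\le(s+o(1))\,\tau_{r/s}(x_0).$$
The reverse inequality holds for $s<\Lambda(x)$.

Suppose that, along a subsequence, $\mu_{N,x_0}$ tends to the law of a variable $W$ with values in $[0,\infty]$. Apply the two inequalities and (3.7) to continuous monotone test functions, and let $s\to\Lambda(x)$. It follows that $\mu_{N,x}$ tends to the law of $\Lambda(x)W$ along the same subsequence.

Consequently $H_k$ determines $\mathbb E\phi_k(sW)$ for all $s>0$. Letting $s\to\infty$ and $s\to0$ determines the masses of $W$ at $0$ and $\infty$. What remains determines the convolution of the law of $\log\Gamma_k$ with the law of $-\log W$ restricted to $\mathbb R$. The characteristic function of $\log\Gamma_k$ is $\Gamma(k+iz)/\Gamma(k)$, which has no real zeros. So the law of $W$ does not depend on the subsequence, and $\mu_{N,x}$ converges whenever $0<G(x)<1$.

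For the remaining $x$ we use the standard form of the normalizing constants (Leadbetter et al., 1983, Chapter 1).

If $G$ has a finite left endpoint $x_*$, then $a_n\to\infty$ and $u_n(x_*)/a_n\to0$. For $x<x_*$ this gives $u_n(x)\to-\infty$ and $\tau_n(x)\to\infty$.

If $G$ has a finite right endpoint $x^*$, then $F_0$ has a finite right endpoint $y^*$, $a_n\to0$ and $(u_n(x^*)-y^*)/a_n\to0$. For $x>x^*$, the level $u_n(x)$ tends to $y^*$ from above. So $\tau_n(x)$ is eventually $0$ if $\bar F(y^*)=0$, and tends to $\infty$ otherwise.

Lemma 3 now gives $\mathcal R=\mathbb N$. □

**Proof of Theorem 4.** Assume (a) for ranks $k<l$. The function $\Theta=\phi_l\circ\phi_k^{-1}$ is continuous on $[0,1]$. It is strictly concave, because $\phi_k$ decreases and
$$\Theta'(\phi_k(t))=\frac{(k-1)!}{(l-1)!}\,t^{l-k}.$$
Every limit point $\mu$ of $(\mu_{N,x})_N$ satisfies
$$\int\Theta(\phi_k)\,d\mu=\phi_l(\Lambda(x))=\Theta\Big(\int\phi_k\,d\mu\Big).$$
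Equality in Jensen's inequality forces $\mu$ to be the unit mass at $\Lambda(x)$. Hence $\mathcal A_N(|F^n(u_n(x))-G(x)|)\to0$ for every $x$.

Put $e_n=\sup_x|F^n(u_n(x))-G(x)|$. Since $G$ is continuous, approximation on finite grids gives $\mathcal A_N(e_n)\to0$. Let $\gamma_m=\sup_{N\ge m}\mathcal A_N(e_n)$ and $E=\{n:e_n\le\sqrt{\gamma_n}\}$. Then $e_n\to0$ along $E$, and $\mathcal A_N(\mathbb I\{n\notin E\})\le\sqrt{\gamma_N}\to0$. This proves (b).

Under (b), $\tau_n(x)\to\Lambda(x)$ along $E$, and Lemma 2 gives (c). Under (c), rank $1$ is classical. Taking $k=2$ in (1.2) and letting $x_1\to\infty$ shows that rank $2$ is classical too. □

**Proof of Theorem 5.** (i) Let $B$ have the beta$(k/2,k/2)$ law and $C$ the gamma law of shape $(k+1)/2$, independent of each other and of the Poisson process. By Legendre's duplication formula, $\Gamma_k$ has the same law as $2\sqrt{\Gamma_kBC}$. So $Z_k$ has the same law as $Z_k/2+\xi$, where $\xi=-\frac12\log(4BC)$.

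Let $F$ be standard exponential, $a_n=2$ and $b_n=\log n-2\xi_n$, where the $\xi_n$ are independent copies of $\xi$. Then $\tau_n(x)=\min(n,e^{2(\xi_n-x)})$. By Lemmas 1 and 2, for almost every fixed sequence $(\xi_n)$, each rank $l$ is convergent, and its limit is the law of $Z_l/2+\xi$. This law has mean $(\mathbb EZ_l+\mathbb EZ_k)/2$. It is therefore the law of $Z_l$ if and only if $l=k$.

(ii) Apply Lemma 6 with $c=0$ and independent uniform angles $\theta,\theta'$. Take $\lambda=1/2$ under $P_+$ and $\lambda=0$ under $P_-$. In both cases $\alpha(\lambda)=\delta$, and $Q_\omega(y)$ has the same law under the two measures for every $y$. So $\mathcal R=\mathbb N$. For $k<l$, however,
$$\mathbb E\big(Q_\omega(Z_k)-Q_\omega(Z_l)\big)^2=\mathbb E(Z_k-Z_l)^2+\delta^2\,\mathbb E\big(1-\cos(\lambda(Z_k-Z_l))\big)$$
takes different values in the two cases. The continuous bivariate distribution functions $K_+$ and $K_-$ thus differ on a nonempty open set, and the averages (3.4) diverge there. □
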